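# Partial Separability from Noisy Curvature Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparsity pattern of a Hessian forces certain four-point differences of a function to vanish. We ask whether a function for which all these differences are small must be uniformly close to a partially separable function with that pattern. The answer is governed by the degeneracy $d$ of the sparsity graph. On a grid with at most $q$ values per variable, the distance is at most $(Cq)^{d+1}$ times the largest difference, whatever the number of variables $n$. Exponential growth in $d$ is unavoidable. On all of $\mathbb R^n$, the best factor is of order $\log n$ for every pattern of bounded degeneracy. For fixed $q\ge2$ and a family of patterns closed under taking subgraphs, the factor on the grid is bounded if and only if the Hessians have $O(n)$ nonzero elements. The diagonal pattern with $q=2$ corresponds to the Kalton–Roberts theorem.

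**Keywords:** Derivative-free optimisation, partial separability, sparsity, numerical noise, nearly additive set functions.

## 1 Introduction

We consider a function of $n$ variables which is observed in the form

$$\widetilde f(x)=f(x)+e(x), \tag{1}$$

where $e$ is numerical noise and $f$ is partially separable, that is, a sum of element functions which each involve only some of the variables. Frimannslund and Steihaug [6] minimise such functions by a Generating Set Search method. It gathers average curvature information from differences

$$\widetilde f(x+\xi+\zeta)-\widetilde f(x+\xi)-\widetilde f(x+\zeta)+\widetilde f(x), \tag{2}$$

where $\xi$ and $\zeta$ need not be short or aligned with the axes. The method takes the sparsity pattern of $\nabla^2f$ to be valid for $\widetilde f$.

Suppose that $\xi^TH\zeta=0$ for every symmetric $H$ with this pattern. Then (2) consists of noise only, and is at most $4\sup|e|$ in magnitude. This paper is about the converse. *If all the curvature forbidden by a pattern is at the noise level, must the function have the form (1), with $e$ at a comparable level?* Two domains are of particular interest. One is $\mathbb R^n$. The other is the stencil of $3^n$ points around an iterate, on which separability is discussed in [6].

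Without noise the answer is classical. Griewank and Toint [7] relate sparse Hessians to partial separability, and the version without derivatives is the Möbius inversion argument behind the Hammersley–Clifford theorem [8]. With noise, that argument accumulates errors as $n$ grows.

The closest earlier result is the theorem of Kalton and Roberts [9]. It gives an error independent of $n$ for the diagonal pattern on $\{0,1\}^n$, and its constant was improved in [2, 5]. Brudnyi and Kalton [3] study the corresponding dependence on dimension for polynomial approximation on convex bodies. Bogdanov and Wang [1] use four-point differences to detect disjoint blocks of variables, with errors measured on average. We know of no earlier uniform bound independent of $n$ for general sparse systems of overlapping elements.

We prove such a bound on grids with boundedly many values per variable, for all patterns of bounded degeneracy. These include patterns of fixed bandwidth, arrowhead patterns and planar meshes. Section 2 states the results, sections 3 and 4 prove the upper bounds, and section 5 proves the lower bounds.

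## 2 Separability and Forbidden Curvature

A sparsity pattern is a graph $G$ on $V=\{1,\dots,n\}$, whose edges are the permitted off-diagonal elements. Diagonal elements are always permitted, so the number of unique elements is $\rho=n+|E(G)|$. The *degeneracy* of $G$ is the least $d$ such that, in some ordering, every vertex has at most $d$ earlier neighbours. Equivalently, it is the largest minimum degree of a subgraph.

Let $X=X_1\times\dots\times X_n$, with nonempty sets $X_i\subseteq\mathbb R$. From now on $f:X\to\mathbb R$ is an arbitrary function, playing the role of $\widetilde f$. A function is *$G$-separable* if it is a sum of functions which each depend only on the variables of a clique of $G$. Let $D_G(f)$ be the distance from $f$ to the $G$-separable functions in the supremum norm.

Call two sets of vertices *separated* if they are disjoint and no edge joins them. We have $\xi^TH\zeta=0$ for all symmetric $H$ supported on the pattern precisely when the supports of $\xi$ and $\zeta$ are separated. In this case we call the rectangle in (2) *admissible*, provided that its corners lie in $X$. The *defect* $\epsilon_G(f)$ is the supremum of the absolute four-point differences of $f$ over admissible rectangles.

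Fix $o\in X$. Let $x_S$ be the point which agrees with $x$ on $S$ and with $o$ elsewhere. Then

$$f(x)=\sum_{T\subseteq V}\ \sum_{S\subseteq T}(-1)^{|T\setminus S|}f(x_S). \tag{3}$$

If $T$ is not a clique, the inner sum is a signed sum of admissible differences. Hence a function of zero defect is $G$-separable. The converse holds because a clique cannot meet both of two separated sets.

Let $K(G,X)$ be the least constant such that

$$D_G(f)\le K(G,X)\,\epsilon_G(f)$$

for every $f$ of finite defect. Throughout, $C$ denotes an absolute constant, whose value may change between occurrences.

**Theorem 1** *If $G$ has degeneracy $d$ and $|X_i|\le q$ for all $i$, then*

$$K(G,X)\le(Cq)^{d+1}.$$

*For every sufficiently large $d$, some graph of degeneracy at most $d$ has $K(G,X)\ge1.005^d$ whenever $|X_i|\ge2$ for all $i$.*

**Theorem 2** *Every graph of degeneracy $d$ on $n\ge2$ vertices satisfies*

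$$\frac14\log_2\frac n{d+1}\ \le\ K(G,\mathbb R^n)\ \le\ \bigl(C(d+1)\bigr)^{d+1}\log_2n.$$

*The upper bound holds for every product set $X$.*

**Theorem 3** *Fix $q\ge2$, and let $\mathcal G$ be a family of graphs closed under taking subgraphs. Then $K(G,\{1,\dots,q\}^n)$ is bounded over $\mathcal G$ if and only if $\rho/n$ is bounded over $\mathcal G$.*

Directions with large support are essential here. For even $n$, the function $(\sum_i x_i)^2$ on $\{0,1\}^n$ has four-point differences of magnitude 2 along pairs of axes. Yet its distance from the totally separable functions is at least $n^2/8$. To see this, compare the two constant points with two complementary points of weight $n/2$.

We use the following published result.

**Kalton–Roberts theorem [9].** *Let $\phi$ be a real function on the subsets of a finite set $A$, with $\phi(\emptyset)=0$. Suppose that $|\phi(W\cup W')-\phi(W)-\phi(W')|\le\epsilon$ for all disjoint $W,W'$. Then there are numbers $F_v$, $v\in A$, such that $|\phi(W)-\sum_{v\in W}F_v|\le45\epsilon$ for all $W\subseteq A$.*

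## 3 A Bound Independent of the Number of Variables

Write $\epsilon=\epsilon_G(f)$. Order the vertices so that each vertex $v$ has at most $d$ earlier neighbours, called its *parents*. Denote the set of parents by $P(v)$, and put $P(S)=\bigcup_{v\in S}P(v)$. The iterates of this map are $P^2$ and $P^3$.

Greedy colouring partitions $V$ into independent sets $V_1,\dots,V_{d+1}$. A second greedy colouring, with at most $1+d+d^2+d^3$ colours, distinguishes each $v$ from every vertex of $P(v)\cup P^2(v)\cup P^3(v)$. We call the cells of the common refinement *classes*. There are at most

$$k=(d+1)^4$$

classes, and each class $A$ is disjoint from $P(A)\cup P^2(A)\cup P^3(A)$. Consequently,

$$\text{if }v\in A\text{ is adjacent to }w\in P(A)\cup P^2(A),\text{ then }w\in P(v). \tag{4}$$

Indeed, otherwise $v$ would be a parent of $w$ and would lie in $P^2(A)\cup P^3(A)$.

We first split $f$, approximately, into one term per class. We then approximate each term by a separable function.

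### 3.1 Splitting the Function

We begin with a combinatorial estimate. Every nonempty clique has exactly one last vertex, and we need a version of this fact which tolerates errors.

Fix a nonempty set $I\subseteq\{1,\dots,d+1\}$. A *box* is a product $B=\prod_{i\in I}B_i$ with sides $B_i\subseteq V_i$. The full box is $\Omega$. A box is *null* if one side is empty or two sides are separated. A *split* of $B$ into $B'$ and $B''$ is obtained by partitioning one side into two possibly empty parts.

A real function $\beta$ on boxes is *$\eta$-additive* if

- $|\beta(B)-\beta(B')-\beta(B'')|\le\eta$ for every split, and
- $|\beta(B)|\le\eta$ for every null box.

If $\beta$ is $\eta$-additive, then so is its restriction $B\mapsto\beta(B\cap Q)$ to any box $Q$.

Let $i\in J\subseteq I$, and let $A\subseteq V_i$ be a class. Define $Q_A^J$ to be the box with side $A$ in position $i$, sides $P(A)\cap V_j$ for $j\in J\setminus\{i\}$, and full sides outside $J$. Sums involving $Q_A^J$ run over the classes contained in $\bigcup_{i\in J}V_i$.

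**Lemma 1** *If $\beta$ is $\eta$-additive and $1\le|J|\le2^s$, where $s\ge0$ is an integer, then*

$$\Bigl|\beta(\Omega)-\sum_A\beta(Q_A^J)\Bigr|\le E_s\eta,\qquad E_s=k(14k^2)^s.$$

**Proof.** If $|J|=1$, split the corresponding side into its classes. This costs at most $k\eta$.

Assume the result for $s$. Write $J$ as a disjoint union of nonempty sets $J_1,J_2$, each of size at most $2^s$. Applying the hypothesis to $J_1$, and then to $J_2$ inside each resulting box, gives

$$\Bigl|\beta(Q)-\sum_{A_1,A_2}\beta(Q\cap Q_{A_1}^{J_1}\cap Q_{A_2}^{J_2})\Bigr|\le(k+1)E_s\eta \tag{5}$$

for every box $Q$.

Fix classes $A_1\subseteq V_{i_1}$ and $A_2\subseteq V_{i_2}$ in this sum, and put $B=Q_{A_1}^{J_1}\cap Q_{A_2}^{J_2}$. We claim that

$$\Bigl|\beta(B)-\sum_A\beta(B\cap Q_A^J)\Bigr|\le10k\eta. \tag{6}$$

For distinct classes $A,A'$, the sets $A\cap P(A')$ and $A'\cap P(A)$ are separated, since by (4) each end of an edge between them would be a parent of the other. It follows that $B\cap Q_A^J$ is null unless $A$ is $A_1$ or $A_2$. For example, suppose $A\subseteq V_i$ with $i\in J_1$ and $A\ne A_1$. Then either $i=i_1$ and side $i$ is empty, or sides $i$ and $i_1$ are separated. Discarding these terms costs at most $k\eta$.

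Let $B^1$ be obtained from $B$ by restricting side $i_2$ to $P(A_1)$. Let $B^2$ be obtained by restricting side $i_1$ to $P(A_2)$. The box $B^1\cap B^2$ is null by the observation above. The box $B\setminus(B^1\cup B^2)$ is also null, because one end of every edge is a parent of the other. Three splits therefore give

$$|\beta(B)-\beta(B^1)-\beta(B^2)|\le5\eta.$$

To pass from $B^1$ to $B\cap Q_{A_1}^J$, restrict the sides $j\in J_2\setminus\{i_2\}$ to $P(A_1)$, one at a time. The set removed from side $j$ is

$$Z=(P(A_2)\cap V_j)\setminus P(A_1).$$

By (4) for $A_2$, the set $Z\setminus P^2(A_1)$ is separated from side $i_2$, which is $A_2\cap P(A_1)$. By (4) for $A_1$, the set $Z\cap P^2(A_1)$ is separated from side $i_1$, which is $A_1$. Each restriction thus uses two splits and two null boxes, and costs at most $4\eta$.

The same argument takes $B^2$ to $B\cap Q_{A_2}^J$. The total cost is at most $(k+5+4(d+1))\eta\le10k\eta$, which proves (6).

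Now use (5) for $Q=\Omega$ and for each $Q=Q_A^J$, and sum (6) over $A_1,A_2$. The resulting error is at most

$$\bigl((k+1)^2E_s+10k^3\bigr)\eta\le14k^2E_s\eta.\qquad\square$$

**Lemma 2** *For every $x\in X$,*

$$\Bigl|f(x)-f(o)-\sum_A\bigl(f(x_{A\cup P(A)})-f(x_{P(A)})\bigr)\Bigr|\le C^{d+1}\epsilon,$$

*where the sum is over all classes.*

**Proof.** For each nonempty $I$, define

$$\beta_I(B)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}f\bigl(x_{\bigcup_{j\in J}B_j}\bigr).$$

Since each $V_i$ is independent, the error in a split is a signed sum of $2^{|I|-1}$ admissible differences. If two sides are separated, $\beta_I(B)$ is a signed sum of $2^{|I|-2}$ admissible differences. If a side is empty, it is zero. Thus $\beta_I$ is $2^{|I|}\epsilon$-additive.

By Möbius inversion, the values of the $\beta_I$ on their full boxes sum to $f(x)-f(o)$. For a class $A\subseteq V_i$ we have $P(A)\cap V_i=\emptyset$, so inversion also gives

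$$\sum_{I\ni i}\beta_I(Q_A^I)=f(x_{A\cup P(A)})-f(x_{P(A)}).$$

Apply Lemma 1 with $J=I$ and $s=\lceil\log_2(d+1)\rceil$, and sum over $I$. The error is at most $3^{d+1}E_s\epsilon$. Since $\log E_s=O(\log^2(d+2))$, this is at most $C^{d+1}\epsilon$. □

### 3.2 Approximating One Class

**Lemma 3** *Let $|X_i|\le q$ for all $i$, and let $A$ be a class. Then the function $x\mapsto f(x_{A\cup P(A)})-f(x_{P(A)})$ is within $(Cq)^{d+1}\epsilon$ of a $G$-separable function.*

**Proof.** For $W\subseteq A$, put

$$\Phi(W,x)=f(x_{W\cup P(A)})-f(x_{P(A)}).$$

Since $A$ is independent, the Kalton–Roberts theorem applies to $\Phi(\cdot,x)$. For each $x$ we obtain numbers $F_v(x)$ with

$$\Bigl|\Phi(W,x)-\sum_{v\in W}F_v(x)\Bigr|\le45\epsilon\qquad(W\subseteq A). \tag{7}$$

These numbers may depend on all of $x$. We first make them local.

Write $N(v)=\{v\}\cup P(v)$. By (4), $W$ is separated from $P(A)\setminus P(W)$. Hence $|\Phi(W,x)-\Phi(W,y)|\le\epsilon$ whenever $x$ and $y$ agree on $W\cup P(W)$. Using (7), and treating positive and negative terms separately, we get for all $x,y\in X$

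$$\sum_{v\in A:\ x=y\text{ on }N(v)}|F_v(x)-F_v(y)|\le182\epsilon. \tag{8}$$

Let $y$ be uniformly distributed on $X$, and define

$$g_v(x)=\mathbb E\bigl[F_v(y)\mid y=x\text{ on }N(v)\bigr].$$

This depends only on the variables in $N(v)$. The construction is analogous to decoding in agreement tests [4]. The conditioning event has probability at least $q^{-(d+1)}$, so averaging (8) gives

$$\sum_{v\in A}|F_v(x)-g_v(x)|\le\eta,\qquad\eta=182q^{d+1}\epsilon. \tag{9}$$

The set $N(v)$ need not be a clique, so we must also remove interactions between nonadjacent parents. Write $\Delta_Rh(x)=h(x)-h(x_{V\setminus R})$. If $R,R'\subseteq P(A)$ are separated, then $|\Delta_R\Delta_{R'}\Phi(W,x)|\le2\epsilon$ for every $W$. By (7), this implies $\sum_v|\Delta_R\Delta_{R'}F_v(x)|\le364\epsilon$. Together with (9), we obtain

$$\sum_{v\in A}|\Delta_R\Delta_{R'}g_v(x)|\le6\eta\qquad(x\in X). \tag{10}$$

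Colour the vertices of $P(A)$ red, blue, white or black, independently and uniformly. Let $R$ consist of the red vertices with no blue parent, and $R'$ of the blue vertices with no red parent. These sets are separated. Let $x'$ be $x$ with the black coordinates reset to those of $o$.

Fix $v\in A$, a set $J\subseteq P(v)$, and distinct nonadjacent vertices $s,t\in J$. Consider the event that

- $s$ is red and $t$ is blue,
- $J\setminus\{s,t\}$ is white and $P(v)\setminus J$ is black, and
- all parents of $s$ or $t$ in $P(A)\setminus P(v)$ are white or black.

It has probability at least $4^{-d}2^{-2d}=16^{-d}$. On this event $R\cap P(v)=\{s\}$ and $R'\cap P(v)=\{t\}$, so

$$\Delta_R\Delta_{R'}g_v(x')=\Delta_{\{s\}}\Delta_{\{t\}}g_v(x_{\{v\}\cup J}).$$

For fixed $v$, different triples $(J,s,t)$ give disjoint events. Averaging (10) at $x'$ therefore yields

$$\sum_{v\in A}\sum_{J,s,t}\bigl|\Delta_{\{s\}}\Delta_{\{t\}}g_v(x_{\{v\}\cup J})\bigr|\le6\cdot16^d\eta. \tag{11}$$

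Finally, expand $g_v=\sum_{T\subseteq P(v)}g_{v,T}$, where

$$g_{v,T}(x)=\sum_{J\subseteq T}(-1)^{|T\setminus J|}g_v(x_{\{v\}\cup J}).$$

If $T$ is a clique, then $g_{v,T}$ depends only on the clique $\{v\}\cup T$, and we keep it. Otherwise choose distinct nonadjacent $s,t\in T$. Then $g_{v,T}$ is a signed sum of the differences in (11) with $\{s,t\}\subseteq J\subseteq T$, and we discard it. Each difference is used at most $2^d$ times.

The retained terms sum to a $G$-separable function within $45\epsilon+\eta+6\cdot32^d\eta$ of $\Phi(A,\cdot)$. □

There are at most $(d+1)^4$ classes, so Lemmas 2 and 3 prove the upper bound in Theorem 1.

## 4 A Logarithmic Bound for Real Variables

The averaging in (9) deteriorates as the grid is refined. To avoid this, we first treat a special family of patterns and then reduce the general case to it.

### 4.1 Patterns Defined by Forests

The *ancestor graph* of a rooted forest joins each vertex to all its proper ancestors. Roots have level 1. The next proof uses random recombination, whose logarithmic mixing time is known from Rabani, Rabinovich and Sinclair [10].

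**Lemma 4** *Let $G$ be the ancestor graph of a rooted forest with at most $n$ vertices and at most $h$ levels. If $X$ is finite, then $K(G,X)\le ht$, where $t=\lceil\log_2(2hn^2)\rceil$.*

**Proof.** Subtracting a best separable approximation does not change the defect $\epsilon$. We may therefore assume that $\|f\|_\infty=D_G(f)=D>0$.

By linear programming duality, some signed measure of total variation 1 annihilates the separable functions and integrates $f$ to $D$. It annihilates constants, so it equals $(\mu-\mu')/2$ for two probability measures. These have the same marginals on every clique, and

$$\mathbb E_\mu f-\mathbb E_{\mu'}f=2D. \tag{12}$$

We modify $\mu$ in $h$ stages. At stage $j$, keep the law of the variables on levels below $j$. Conditionally on these variables, replace the joint law of the subtrees rooted at level $j$ by the product of their laws.

Write $a(v)$ for the set of proper ancestors of $v$, and $T_v$ for its subtree. By induction, the measure after stage $j$ is

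$$\prod_{\operatorname{level}(v)<j}\mu\bigl(x_v\mid x|_{a(v)}\bigr)\prod_{\operatorname{level}(v)=j}\mu\bigl(x|_{T_v}\mid x|_{a(v)}\bigr).$$

The final measure depends only on the clique marginals. Starting from $\mu'$ thus gives the same final measure.

Consider one stage. Condition on the earlier levels, call the subtrees *blocks*, and let $\lambda$ be their joint law. Define $\lambda_s$ by taking $2^s$ independent samples from $\lambda$ and copying each block from an independently and uniformly chosen sample. In particular, $\lambda_0=\lambda$.

Take two independent points with law $\lambda_s$, and exchange each block between them independently with probability $1/2$. Both new points have law $\lambda_{s+1}$. Different blocks are separated, so the four points form an admissible rectangle. Hence

$$|\mathbb E_{\lambda_s}f-\mathbb E_{\lambda_{s+1}}f|\le\epsilon/2.$$

In the construction of $\lambda_t$, the blocks choose distinct samples except with probability at most $\binom n2 2^{-t}$. Conditional on distinct choices, they have the required product law. One stage therefore changes the expectation of $f$ by at most

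$$\frac{t\epsilon}2+2D\binom n2 2^{-t}\le\frac{t\epsilon}2+\frac D{2h}.$$

Summing over the stages for both measures in (12) gives $2D\le ht\epsilon+D$. □

### 4.2 Reduction to Forests

**Lemma 5** *Let $G$ have degeneracy $d$. There are real weights $\nu(S)$, $S\subseteq V$, such that*

$$\sum_{S\supseteq\kappa}\nu(S)=1\quad\text{for every clique }\kappa,\text{ including }\emptyset, \tag{13}$$

*and $\sum_S|\nu(S)|\le M=2(6(d+1))^{d+1}$. Whenever $\nu(S)\ne0$, the induced graph $G[S]$ is the ancestor graph of a forest with at most $d+1$ levels.*

**Proof.** Use the ordering of section 3. Form a random set $Z$ by including each vertex independently with probability $1/(d+1)$. Call a nonempty clique $\kappa$ *closed* if $\kappa\subseteq Z$ and $P(\kappa)\cap Z\subseteq\kappa$. Since $|\kappa|\le d+1$ and $(1-\frac1{d+1})^d\ge\frac13$, the probability $\pi_\kappa$ of this event is at least

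$$\pi=(3(d+1))^{-(d+1)}.$$

Every nonempty initial segment of a closed clique is closed. A closed clique with last vertex $v$ must equal $\kappa_v=\{v\}\cup(P(v)\cap Z)$. It follows that the union of the closed cliques induces an ancestor graph, in which the proper ancestors of $v$ are $\kappa_v\setminus\{v\}$. All its induced subgraphs are also ancestor graphs, with no more levels.

Mark each vertex $v$ of this forest with probability $\pi/\pi_{\kappa_v}$. For $1\le r\le d+1$, let $S_j^r$ be level $j$ if $j<r$, and let $S_r^r$ be the marked part of level $r$. With $\delta_S$ denoting unit weight at $S$, put

$$\nu=\delta_\emptyset+\frac1\pi\,\mathbb E\sum_{r=1}^{d+1}\ \sum_{J\subseteq\{1,\dots,r\}}(-1)^{r-|J|}\delta_{\bigcup_{j\in J}S_j^r}.$$

Consider the weight which the inner sum gives to the sets containing a clique $\kappa$. It is 1 if $\kappa$ is contained in $\bigcup_jS_j^r$ and meets each $S_j^r$, and is 0 otherwise. The first case occurs exactly when $|\kappa|=r$, the clique is closed, and its last vertex is marked. For $r=|\kappa|\ge1$ this has probability $\pi$. The term $\delta_\emptyset$ accounts for the empty clique, so (13) holds. The total absolute weight is at most $2^{d+2}/\pi=M$. □

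We can now prove the upper bound in Theorem 2. Suppose first that $X$ is finite, and fix $x\in X$. The function $S\mapsto f(x_S)$, viewed on $\{0,1\}^n$, has defect at most $\epsilon$. By Theorem 1 it is within $C^{d+1}\epsilon$ of a separable function $\phi$. Such a function is a linear combination of the indicators $1[\kappa\subseteq S]$ over cliques $\kappa$, so (13) gives $\phi(V)=\sum_S\nu(S)\phi(S)$. Therefore

$$\Bigl|f(x)-\sum_S\nu(S)f(x_S)\Bigr|\le(1+M)C^{d+1}\epsilon.$$

The weights do not depend on $x$. Apply Lemma 4 to each function $x\mapsto f(x_S)$ with $\nu(S)\ne0$. A $G[S]$-separable function is $G$-separable, so

$$K(G,X)\le(1+M)C^{d+1}+M(d+1)\bigl\lceil\log_2(2(d+1)n^2)\bigr\rceil. \tag{14}$$

Since $d+1\le n$, this has the required form.

For infinite $X$, let $K$ be the right-hand side of (14). We seek a function $e$ in the compact product space $[-K\epsilon,K\epsilon]^X$ such that $f-e$ has zero defect. Each admissible rectangle imposes a closed condition on $e$. Finitely many rectangles lie in a finite product set, where their conditions can be met by (14). By compactness all the conditions can be met, and (3) shows that $f-e$ is separable.

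## 5 Lower Bounds

We use two monotonicity properties.

- Enlarging the sets $X_i$ cannot decrease $K$. Compose a function on the smaller grid with coordinatewise retractions.
- We have $K(G,X)\ge K(G[U],\prod_{i\in U}X_i)$ for every $U\subseteq V$. Consider functions which ignore the variables outside $U$.

In both constructions the defect does not increase, and any separable approximation restricts to one for the original function.

### 5.1 The Logarithm

This example is an adaptation of the classical entropy construction, see Ribe [11]. A graph of degeneracy $d$ has an independent set of size $N\ge n/(d+1)$. It suffices to consider the edgeless graph on this set, with $X=\{1,\dots,N\}^N$.

Let $f(x)$ be the entropy, in bits, of the empirical distribution of the coordinates of $x$. For the two diagonals of an admissible rectangle, the averages of the empirical distributions at the endpoints coincide. The entropy of an average of two distributions exceeds their average entropy by a number in $[0,1]$. Thus the defect is at most 2.

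A totally separable function has the same mean over the $N$ constant points as over the $N$ cyclic shifts of $(1,\dots,N)$. For $f$ these means are $0$ and $\log_2N$. Its distance from the separable functions is therefore at least $\frac12\log_2N$. This completes the proof of Theorem 2.

### 5.2 Exponential Growth in the Degeneracy

Let $m$ be a large multiple of 20, and put $\ell=m/10$. There is a binary linear code $\mathcal L$ of length $m$ and dimension $m/2$ such that both $\mathcal L$ and its dual have minimum distance greater than $\ell$. Indeed, at most $2^{0.47m}$ words have weight at most $\ell$, and each nonzero word lies in a random code of this dimension with probability less than $2^{-m/2}$. The same holds for the dual.

By the bound on the dual distance, a uniform word from any coset of $\mathcal L$ is uniform on any $\ell$ coordinates. Also, $2^{m/2}2^{0.47m}<2^m$, so some coset $\mathcal L'$ is at distance greater than $m/20$ from $\mathcal L$.

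Take a clique of binary variables $y_1,\dots,y_m$. For each of the $N=\binom m\ell$ sets $T\subseteq\{1,\dots,m\}$ of size $\ell$, add a binary variable $z_T$ adjacent to the $y_i$ with $i\in T$. This graph $G$ has degeneracy $m-1$.

Put $F_T(y)=1$ if some codeword within distance $m/20$ of $y$ agrees with $y$ on $T$, and put $F_T(y)=0$ otherwise. Define

$$f(y,z)=\sum_Tz_TF_T(y).$$

Of two separated sets, at least one contains only $z$-variables. Hence every admissible difference is bounded by

$$\sum_{T:\ y=y'\text{ on }T}|F_T(y)-F_T(y')|$$

for some words $y,y'$.

There is at most one codeword $c$ within distance $m/20$ of $y$. Suppose a term has $F_T(y)=1$ and $F_T(y')=0$. Then $c$ agrees with $y'$ on $T$, but agrees with it in fewer than $19m/20$ positions overall. There are at most $\binom{19m/20}{\ell}\le(19/20)^\ell N$ such terms. By symmetry,

$$\epsilon_G(f)\le2(19/20)^\ell N.$$

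If $g$ is $G$-separable, then $g(y,\mathbf1)-g(y,\mathbf0)$ is a sum of functions of $\ell$ coordinates. It therefore has the same mean on $\mathcal L$ and $\mathcal L'$. For $f$, the corresponding means are $N$ and $0$. Thus $D_G(f)\ge N/4$, and

$$K(G,X)\ge\tfrac18(20/19)^{m/10}.$$

Take $m=20\lfloor d/20\rfloor$. Since $(20/19)^{1/10}>1.005$, this completes the proof of Theorem 1.

### 5.3 The Need for Sparsity

**Lemma 6** *Every graph of degeneracy $d\ge2$ has a subgraph $G'$, on $N$ vertices say, with $K(G',\{-1,1\}^N)\ge\sqrt d/100$.*

**Proof.** Choose a subgraph of minimum degree $d$ and take a maximum cut. This gives a bipartite graph $H$ on $N\ge3$ vertices with minimum degree at least $d/2$. Denote its parts by $U$ and $W$, where $|U|\ge N/2$.

Delete each edge independently with probability $1/2$. Let $G'$ be the remaining graph, and let $E'$ be the set of deleted edges.

The probability that some two disjoint sets are joined by at least $2N$ edges of $H$, all deleted, is at most $3^N2^{-2N}<1/2$. Each vertex of $U$ loses at least half its edges with probability at least $1/2$, independently of the others. With probability at least $1/2$, this happens to at least half of $U$. We may therefore fix an outcome in which

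- any two sets separated in $G'$ are joined by fewer than $2N$ edges of $H$, and
- at least $N/4$ vertices of $U$ each meet at least $d/4$ edges of $E'$.

The function $f(x)=\sum_{uw\in E'}x_ux_w$ then has $\epsilon_{G'}(f)\le8N$.

Let $g$ be $G'$-separable. Since $G'$ is bipartite, $f-g$ is an affine function plus a bilinear form

$$b(x)=\sum_{u\in U,\,w\in W}b_{uw}x_ux_w,$$

where $b_{uw}=1$ on $E'$. A signed average over the sign changes of the two parts shows that $\|b\|_\infty\le\|f-g\|_\infty$.

Choose the signs on $W$ at random, and then choose those on $U$ to maximise $b$. Khintchine's inequality [12], $\mathbb E|\sum_wc_wx_w|\ge2^{-1/2}\|c\|_2$, gives

$$\|b\|_\infty\ge\frac1{\sqrt2}\sum_{u\in U}\Bigl(\sum_wb_{uw}^2\Bigr)^{1/2}\ge\frac{N\sqrt d}{8\sqrt2}.$$

Dividing by $8N$ proves the lemma. □

A graph of degeneracy $d$ has $\rho\le(d+1)n$, and it contains a subgraph with $\rho/n\ge d/2$. For a family closed under taking subgraphs, bounded degeneracy is therefore equivalent to bounded $\rho/n$. Theorem 3 now follows from Theorem 1 and Lemma 6.

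## 6 Concluding Remarks

For patterns of bounded degeneracy, we have shown that the noise model (1) on the $3^n$-point stencil is equivalent, up to a constant independent of $n$, to smallness of the forbidden curvature. Thus, if a function is far from every separable function with the assumed pattern, some four function values certify this. On $\mathbb R^n$ the same holds with a factor of order $\log n$, which cannot be improved.

These are existence results with large constants, and they do not say how to find the four points efficiently. On grids of fixed size, the worst-case constant is $2^{\Theta(d)}$. We do not know whether the factor $(C(d+1))^{d+1}$ in Theorem 2 can also be reduced to $C^{d+1}$.
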